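# Optimal Local Regret and Bounded Constraint Violation for Learning Smooth Rewards from Distributed I.I.D. Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of learners that infer the rewards and hard constraints of a group of experts from streaming i.i.d. demonstrations. With one policy computation per round, the MA-BIRDS algorithm of Liu and Zhu has average local regret $O(N^{\eta-1}+1/l)$ and cumulative squared constraint violation $O(N^{\eta})$. Here $N$ is the number of rounds, $l$ is the window length, and $\eta\in(1/2,1)$. We give an algorithm that also computes at most one policy per round and has exact consensus and $O(1)$ expected cumulative violation. Its average local regret is $O(1/N+l^{-3/2}\ln l)$ if the reward model has two bounded derivatives, and $O(1/N+1/l^2)$ if it has five. For $N\ge l^2$, the latter rate is optimal even among centralized algorithms with unlimited computation. The results assume a fixed parameter dimension, an exact policy solver, and a known bound on the connectivity time of the network. They also assume that demonstrated actions have bounded log-probabilities on a sublevel set of the expected loss, which is automatic for finite state and action spaces.

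## 1 Introduction

Demonstrations of a multi-agent system are often recorded by several observers, none of whom holds all the data. Distributed inverse constrained reinforcement learning [2] lets these observers jointly estimate the experts' rewards and constraints. Liu and Zhu [1] extended this problem to demonstrations that arrive in a stream.

The expensive operation in this setting is computing a policy. Each new parameter at which the likelihood is examined requires solving a reinforcement learning problem, so MA-BIRDS [1] examines one parameter per round. Theorem 1 of [1] guarantees asymptotic consensus, average local regret $O(N^{\eta_1-1}+N^{\eta_2-1})+2C_L^2/l$, and cumulative squared violation $O(N^{\eta_2})$, where $\eta_1,\eta_2\in(1/2,1)$ and $C_L$ is a Lipschitz constant. This paper improves both regret terms and the violation bound.

**Related works and our improvements.** Hazan, Singh and Zhang [3] introduced local regret. They obtain the optimal average $O(1/l^2)$ using $O(l)$ gradient steps per round on average. For online bi-level optimization, Jia, Wang and Chen [4] obtain $O(1/l^2)$ with $O(l)$ iterations per round and $O(1/l)$ with a single iteration. Guan, Zhou and Liang [5] prove a separation between single-loop and double-loop gradient methods. These works allow arbitrary loss sequences and dimensions. We show that, for i.i.d. demonstrations and sufficiently smooth rewards in fixed dimension, one policy per round suffices for $O(1/l^2)$. Later work on inverse reinforcement learning (IRL) treats a single ongoing trajectory [6] and fast offline rates for linear rewards [7]. Neither gives these window or violation bounds.

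Several ingredients are known.

- The regularized high-order step is from [8, 9], and interpolation models are standard [10].
- Forbidding a feature until it is observed is the elimination rule of [13]. Related ideas appear in constraint inference [14, 16].
- The likelihood identity behind Lemma 1 appears in [7, 15].
- Our concentration argument combines a union bound over short descriptions [11] with sampling without replacement, as used in [12].

**Contribution statement.** First, we show that a finite-state optimizer loses only $O(\sqrt{\ln l/l})$ in objective value while half of its window is replaced, with high probability, however quickly it moves. Second, we turn this fact into a regret bound using an anchor point and a rule for reusing recent iterates. Third, we prove a violation bound independent of $N$ and $l$. Under the assumptions of Sections 2 and 3, the results compare as follows.

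| Method | Bounded reward derivatives | Average local regret | Cumulative violation |
|---|---|---|---|
| MA-BIRDS [1] | 2 | $O(N^{\eta-1}+l^{-1})$ | $O(N^\eta)$, squared |
| Theorem 1 | 2 | $O(N^{-1}+l^{-3/2}\ln l)$ | $O(1)$ |
| Theorem 1 | 3 | $O(N^{-1}+l^{-13/7}\ln l)$ | $O(1)$ |
| Theorem 1 | 4 | $O(N^{-1}+l^{-2}\ln l)$ | $O(1)$ |
| Theorem 1 | 5 | $O(N^{-1}+l^{-2})$ | $O(1)$ |
| Lower bound | any number | $\Omega(l^{-2})$ | |

## 2 Model

We use the model of [1] and point out each change.

**Experts.** The experts act in a Markov game with joint state space $\mathcal S$, joint action space $\mathcal A$, finite horizon $T$, and discount $\gamma\in(0,1]$. The space $\mathcal A$ carries a finite nonzero reference measure, which is counting measure when $\mathcal A$ is finite. The cost is $c_E=\omega_E^\top\phi$, with known features $\phi:\mathcal S\times\mathcal A\to[0,d_1]^K$ and unknown $\omega_E\in\mathbb R_+^K$. For a policy $\pi$, let
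$$\mu(\pi)=E^\pi\Big[\sum_{t=0}^T\gamma^t\phi(S_t,A_t)\Big],\qquad J_{c_E}(\pi)=\omega_E^\top\mu(\pi).$$
The constraints are hard: the experts' joint policy $\pi_E$ satisfies $J_{c_E}(\pi_E)=0$.

**Learners.** There are $N_L$ learners, who use a reward model $r_\theta$ with $\theta\in\mathbb R^d$. In round $n$, learner $v$ outputs a parameter $x^{[v]}(n)=(\theta^{[v]}(n),\omega^{[v]}(n))$ and its policy. It then observes a trajectory $\zeta^{[v]}(n)$ and sends one message to its neighbors in a directed graph $\mathcal G(n)$.

**Assumption 1.** *The function $r_0$ is bounded. For some integer $q\ge1$, the derivatives of $r_\theta(s,a)$ in $\theta$ of orders $1,\dots,q+1$ are bounded uniformly in $(\theta,s,a)$.*

Assumption 1 of [1] implies the case $q=1$. Linear rewards with bounded features satisfy the assumption for every $q$.

**Assumption 2.** *The union of any $B$ consecutive graphs $\mathcal G(n)$ is strongly connected. The learners know $B$, $N_L$, and their own indices.*

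The connectivity condition is that of [1], but [1] does not require knowledge of $B$. We do not need its doubly stochastic weights.

**Assumption 3.** *The trajectories $\zeta^{[v]}(n)$ are independent samples from $\pi_E$.*

The analysis in [1] also relies on i.i.d. data, as noted in [6].

**Notions and notations.** Let $p=d+K\ge2$ and $\Gamma=\sum_{t=0}^T\gamma^t$. Let $\rho_j$ be the probability that $\phi_j$ is nonzero somewhere on an expert trajectory, and let $Z=\{j:\rho_j=0\}$. Then $\mu_j(\pi_E)\le\Gamma d_1\rho_j$, and $Z$ contains the support of $\omega_E$. The letter $c$ denotes constants that may depend on the instance but not on $N$ or $l$.

## 3 Problem Formulation

**The policy.** For $x=(\theta,\omega)$, put $r_x=r_\theta+\omega^\top\phi$. As in the dual function of [1], a negative $\omega_j$ is a penalty. The constrained soft Bellman policy $\pi_x$ is defined by $V_{T+1}=0$ and
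$$Q_t(s,a)=r_x(s,a)+\gamma E[V_{t+1}(S')\mid s,a],\qquad V_t(s)=\ln\int e^{Q_t(s,a)}da,\qquad \pi_{x,t}=e^{Q_t-V_t}.$$
A learner may compute $\pi_x$ exactly for one $x$ per round.

**The local regret.** Define
$$\ell(x;\zeta)=-\sum_{t=0}^T\gamma^t\ln\pi_{x,t}(a_t|s_t),\qquad L(x,n)=\sum_{v=1}^{N_L}\ell(x;\zeta^{[v]}(n)),$$
with $L(\cdot,n)=0$ for $n\le0$. The local regret of learner $v$ is
$$\mathrm{Reg}^{[v]}(N)=\sum_{n=1}^N E\Big\|\frac1l\sum_{i=0}^{l-1}\nabla L(x^{[v]}(n),n-i)\Big\|^2.$$
The normalization is that of [3] and of equation (3) in [1]. As in Theorem 1 of [1], the gradient is evaluated at the learned pair $(\theta,\omega)$. We bound the full gradient in both variables.

Let $F(x)=E\,\ell(x;\zeta)$, $F_0=F(0)$, and $\Delta=F_0-\inf F$.

**Lemma 1.** *(i) The derivatives of $\ell(\cdot;\zeta)$, $V_t$ and $Q_t$ in $x$ of orders $1,\dots,q+1$ are bounded by a constant $G$, computable from $q,T,K,d_1$ and the bounds in Assumption 1.*

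*(ii) The functions $V_t$ and $Q_t$ are convex and coordinatewise nondecreasing in $\omega$. The function $F$ is convex in $\omega$, and $\nabla_\omega F(x)=\mu(\pi_x)-\mu(\pi_E)$.*

The analyses in [3, 4] assume globally bounded losses, which linear costs generally rule out. We use a local version, which is not among the stated assumptions of [1].

**Assumption 4.** *There is $M<\infty$ such that, whenever $F(x)\le F_0+1$, an expert trajectory almost surely satisfies $\sum_t|\ln\pi_{x,t}(a_t|s_t)|\le M$.*

This gives $\Delta\le2M$. The learners need not know $M$.

Assumption 4 always holds when $\mathcal S$ and $\mathcal A$ are finite. All terms of $\ell$ are then nonnegative, so every pair $(s,a)$ visited with positive probability at time $t$ satisfies
$$0\le-\ln\pi_{x,t}(a|s)\le\frac{F(x)}{\gamma^t\Pr^{\pi_E}(S_t=s,A_t=a)}.$$

For continuous actions, some extra condition is needed. Take $T=0$, $\mathcal A=[0,1]$, $r_\theta=0$, $\omega_E=0$, $\phi(a)=\mathbf 1\{a=0\}$, and an expert who always plays $0$. Then $\ell=-\omega$, whose gradient is never small.

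## 4 Algorithm and Performance Guarantee

We first describe how the parameters are updated, and then how the learners use these updates to follow a moving window. Omitted proofs are in the Appendix.

### 4.1 Feature elimination and the interpolation step

The learners maintain the set $U$ of features not yet observed in any demonstration. They fix $\omega_j=-\lambda$ for $j\in U$ and optimize the vector $y$ of remaining coordinates of $x$. When $U$ and $\lambda$ are understood, we regard functions of $x$ as functions of $y$.

**Lemma 2.** *Let $x$ have this form, with $\|y\|\le R$ and $R\ge1$.*

*(i) $\sum_{j\in U}\mu_j(\pi_x)\le\sum_{j\in U}\mu_j(\pi_E)+(\Delta+GR)/\lambda$.*

*(ii) If $U=Z$ and $F(x)\le F_0+1$, then $\sum_{j\in Z}|\partial_{\omega_j}\ell(x;\zeta)|\le cR/\lambda$ almost surely.*

One policy computation gives the exact loss of every stored trajectory at one parameter. We therefore update $y$ from function values.

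Put $h=l^{-2}$. The *stencil* at $y$ consists of the points $y+hu$, where $u$ has nonnegative integer entries with sum at most $q$. It has at most $m=\binom{p+q}{q}$ points. Given a function $f$, let $\Phi$ be the unique polynomial of degree at most $q$ with $\Phi(hu)=f(y+hu)$ on the stencil. For a constant $A$, let $\Psi(z)=\Phi(z)+A\|z\|^{q+1}$. Using a fixed deterministic routine, find $z$ such that
$$\Psi(z)\le\Psi(0),\qquad\|\nabla\Psi(z)\|\le h.\tag{1}$$
Gradient descent with backtracking is one such routine, and it needs no policies, data or messages. Finally, round $y+z$ coordinatewise to the nearest multiples of $h$, and call the result $y^+$.

**Lemma 3.** *There is $A=A(p,q,G)$ such that, for every $f$ whose derivatives of orders $1,\dots,q+1$ are bounded by $G$, we have $\|z\|\le1$, $\|y^+-y\|\le p$, and*
$$f(y^+)\le f(y)-\|z\|^{q+1}+ch,\qquad\|\nabla f(y^+)\|\le c(\|z\|^q+h).$$

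### 4.2 Distributed tracking of the window

Rounds are grouped into *epochs* of length $\tau=1+2m+(N_L-1)B$, which is independent of $N$ and $l$. Epoch $k$ begins after $n_k=(k-1)\tau$ rounds. Define
$$f_n=\frac{L(\cdot,n)}{N_L},\qquad I_k=\{n\ge1:n_k-l<n\le n_k\},\qquad\hat F_k=\frac1{|I_k|}\sum_{n\in I_k}f_n,$$
with $\hat F_1=0$.

Epochs are grouped into *periods* of $l^2$ epochs. Period $i$ uses the penalty $\lambda=i^2l^4$. Let $U_1=\{1,\dots,K\}$, and let $U_{k+1}$ consist of the features that vanish on all demonstrations from rounds $1,\dots,n_k$.

A new *run* starts at epoch $k$ if any of the following holds:

- a period starts at $k$;
- $U_k\ne U_{k-1}$;
- $n_{k-1}<l^{2/3}$;
- $n_{k-1}<l\le n_k$.

The optimizer's *state* consists of a search point $y_k$, an anchor $\hat y_k$, and a record value $\hat v_k$.

---

**Algorithm 1** Anchored window tracking (executed by every learner)

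For each epoch $k=1,2,\dots$, with $U=U_k$:

1. If a run starts, set $(y_k,\hat y_k,\hat v_k)=(0,0,\infty)$ and $y^{\rm out}=0$.
2. In the first round, compute the policy of $y^{\rm out}$. Output this parameter and policy throughout the epoch.
3. In the next $2m$ rounds, compute the policies on the stencils at $y_k$ and $\hat y_k$, one per round. Record their average losses on the learner's own demonstrations from $I_k$.
4. In the last $(N_L-1)B$ rounds, relay all learners' recorded losses and their lists of features observed by round $n_k$. Recover $U_{k+1}$ and the values of $\hat F_k$ on both stencils.
5. Update the state:
   - Let $\bar y_k$ minimize $\hat F_k$ over $\{y_k,\hat y_k\}$, with ties going to $y_k$. Put $v_k=\hat F_k(\bar y_k)$.
   - If $v_k<\hat v_k$, set $(\hat y_{k+1},\hat v_{k+1})=(\bar y_k,h\lceil v_k/h\rceil)$. Otherwise keep both unchanged.
   - Apply the interpolation step to $\hat F_k$ at $\bar y_k$, obtaining $z_k$ and $y_{k+1}$.
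6. If $n_k<l$, set $y^{\rm out}=y_{k+1}$. Otherwise set $y^{\rm out}=y_{j+1}$, where $j$ is the latest epoch attaining
$$\sigma_k=\min_{j\le k\text{ in this run}}\Big\{\|z_j\|^{2q}+\frac{(k-j)\ln l}{l^2}\Big\}.\tag{2}$$

---

The anchor prevents the loss from slowly climbing far above its record. Rule (2) lets a learner output an older, nearly stationary point while the search point is moving quickly. It is a running minimum, so only one older point is stored. Each message contains at most $N_L(2m+K)$ numbers and no trajectories.

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $\kappa_q=\frac{7q-1}{3q+1}$. For all $l\ge2$, $N\ge1$ and learners $v,v'$, Algorithm 1 satisfies the following.*

*(exact consensus): $x^{[v]}(n)=x^{[v']}(n)$ for every $n$, so the policies also coincide.*

*(average local regret): for a constant $C$ independent of $N$ and $l$,*
$$\frac{\mathrm{Reg}^{[v]}(N)}N\le C\Big(\frac1N+\frac1{l^2}+\frac{\ln l}{l^{\kappa_q}}\Big).$$

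*(bounded cumulative constraint violation):*
$$\sum_{n=1}^\infty E\big[J_{c_E}(\pi_{x^{[v]}(n)})\big]\le\|\omega_E\|_\infty\Big[K\Gamma d_1\Big(2\tau+\frac1{N_L}\Big)+2\tau(\Delta+pG)\Big].$$

The constant $C$ depends on the instance, including $p,q,N_L,B,M$ and $\min_{j\notin Z}\rho_j$. The violation bound uses Assumption 4 only through $\Delta<\infty$. Since $J_{c_E}$ is bounded, the squared violation considered in [1] is also $O(1)$.

The first four exponents are $3/2$, $13/7$, $2$ and $27/13$. The last exceeds $2$, which gives the following.

**Corollary 1.** *Under Assumptions 1–4 with $q=4$, the average local regret is $O(1/N+1/l^2)$. This smoothness condition holds in particular for linear rewards with bounded features.*

The rate is optimal for $N\ge l^2$. The next proposition places the variance argument of [3] inside the present model.

**Proposition 1.** *There is an instance satisfying Assumptions 1–4 for every $q$ on which every algorithm, including a centralized one with unlimited computation, has $\mathrm{Reg}^{[v]}(N)/N\ge N_L/(4l^2)$.*

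*Proof.* Take one state, $T=0$, $\mathcal A=\{0,1\}$, $\phi(a)=a$, zero rewards, $\omega_E=0$, and a uniformly random expert. Then $\partial_\omega\ell(x;a)=\pi_x(1)-a$. Condition on $x^{[v]}(n)$ and on all earlier demonstrations. The $N_L$ actions of round $n$ give the $\omega$-coordinate of the window gradient variance $N_L/(4l^2)$. ∎

## 5 Discussion and future work

For i.i.d. demonstrations and sufficiently smooth rewards in fixed dimension, one policy computation per round achieves the best possible dependence on the window length, together with bounded violation.

There are costs relative to MA-BIRDS. An epoch has on the order of $p^q$ rounds, messages are larger, and $B$ must be known. The method is therefore not aimed at large neural networks, and we report no simulations.

For fixed $l$, the algorithm also restarts periodically, and we do not recover the vanishing reward gap in Corollary 1 of [1]. Some loss of convergence is unavoidable. In the instance of Proposition 1, the window gradient for $n\ge l$ is $N_L(\pi_{x(n)}(1)-\bar a_n)$, where $\bar a_n$ is the mean of $N_Ll$ fair bits. If the learned policy converges to the expert's, the average local regret tends to $N_L/(4l)$.

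We do not know whether the exponents for $q=1,2$ are optimal, and we do not claim optimality for $N<l^2$.

## Appendix A: Proofs of the lemmas

### A.1 Proof of Lemma 1

The derivatives of $r_x$ of orders $1,\dots,q+1$ are bounded. By the chain rule, each derivative of $V_t=\ln\int e^{Q_t}$ of order $j\ge1$ is a fixed polynomial in $\pi_{x,t}$-expectations of products of derivatives of $Q_t$ of orders $1,\dots,j$. Backward induction on $t$ therefore bounds the derivatives of $Q_t$ and $V_t$, and dominated convergence justifies the differentiations. Since $\ell=\sum_t\gamma^t(V_t-Q_t)$, part (i) follows.

Expectation and log-integral-exp preserve convexity and monotonicity, and $\phi\ge0$. This proves the claims about $V_t$ and $Q_t$. Taking expectations along an expert trajectory and telescoping gives
$$F(x)=E[V_0(S_0)]-E^{\pi_E}\Big[\sum_t\gamma^tr_x(S_t,A_t)\Big].$$
The last term is affine in $\omega$, so $F$ is convex in $\omega$. Finally, the recursions $\nabla_\omega V_t=E_{\pi_{x,t}}\nabla_\omega Q_t$ and $\nabla_\omega Q_t=\phi+\gamma E\nabla_\omega V_{t+1}$ give $E\nabla_\omega V_0(S_0)=\mu(\pi_x)$. ∎

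### A.2 Proof of Lemma 2

Let $x^\circ$ be $x$ with its coordinates in $U$ set to zero, so that $\|x^\circ\|\le R$. Convexity in $\omega$ gives
$$\lambda\sum_{j\in U}\big(\mu_j(\pi_x)-\mu_j(\pi_E)\big)\le F(x^\circ)-F(x)\le GR+\Delta,$$
which is (i).

For (ii), convexity and monotonicity give
$$\lambda\sum_{j\in Z}|\partial_{\omega_j}V_t(s;x)|\le V_t(s;x^\circ)-V_t(s;x),\tag{3}$$
and the same holds for $Q_t$. At $x^\circ$, both $V_t$ and $Q_t$ are bounded in absolute value by $cR$.

Along an expert trajectory, almost surely $r_x=r_{x^\circ}$ and, by Assumption 4, $|V_t-Q_t|\le M$ at $x$. Backward induction in the Bellman equation then gives $|Q_t(s_t,a_t;x)|\le cR$ and $|V_t(s_t;x)|\le cR$ almost surely. Substitute these bounds into (3) and its analogue for $Q_t$, and sum over $t$. ∎

### A.3 Proof of Lemma 3

The remainder of the degree-$q$ Taylor expansion of $f$ at $y$ is $O(h^{q+1})$ on the stencil. Interpolation reproduces polynomials of degree at most $q$. Hence $\Phi$ differs from the Taylor polynomial by a polynomial in $z/h$ with coefficients $O(h^{q+1})$.

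Use $h^i\|z\|^j\le h^{i+j}+\|z\|^{i+j}$ and $h\le1$. For some $c_0=c_0(p,q,G)$ and all $z$,
$$|f(y+z)-\Phi(z)|\le c_0(\|z\|^{q+1}+h),\qquad\|\nabla f(y+z)-\nabla\Phi(z)\|\le c_0(\|z\|^q+h).$$

Set $A=2c_0+G+1$. Since $\Psi(0)=f(y)$, the first condition in (1) gives
$$f(y+z)\le f(y)-(c_0+G+1)\|z\|^{q+1}+c_0h.$$
Together with $f(y+z)\ge f(y)-G\|z\|$, this forces $\|z\|\le1$.

The second condition gives $\|\nabla\Phi(z)\|\le h+(q+1)A\|z\|^q$. Rounding moves the point by at most $h\sqrt p/2$, so it changes the value and the gradient by at most $ch$. Finally, $1+\sqrt p/2\le p$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Consensus and constraint violation

By Assumption 2, a relayed item reaches at least one new learner every $B$ rounds until everyone has it. All learners therefore finish line 4 with the same information. The remaining operations are deterministic, which proves consensus.

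A run has at most $l^2$ epochs. By Lemma 3, every search point, anchor and output has $\|y\|\le pl^2$. Almost surely $\operatorname{supp}\omega_E\subseteq Z\subseteq U_k$. Lemma 2(i) thus bounds the violation in each round of epoch $k$ of period $i$ by
$$\|\omega_E\|_\infty\Big[\sum_{j\in U_k}\mu_j(\pi_E)+\frac{\Delta+pGl^2}{i^2l^4}\Big].$$

Each period has $\tau l^2$ rounds, so the second term in the bracket sums to at most $2\tau(\Delta+pG)$. For $k\ge2$,
$$\Pr(j\in U_k)=(1-\rho_j)^{(k-2)\tau N_L}.\tag{4}$$
Features in $Z$ contribute nothing to the first term. The expected total contribution of any $j\notin Z$ is at most
$$\tau\Gamma d_1\rho_j\Big(2+\sum_{u\ge1}e^{-u\rho_j\tau N_L}\Big)\le\Gamma d_1\Big(2\tau+\frac1{N_L}\Big).$$
Summing over $j$ proves the violation bound.

### B.2 Two concentration events

Put $H_n=\frac1l\sum_{i=0}^{l-1}f_{n-i}$. The regret in round $n$ is $N_L^2\|\nabla H_n\|^2\le N_L^2G^2$. By enlarging $C$, we may assume that $l$ exceeds any given constant. Set
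$$\beta=\sqrt{\ln l/l},\qquad w=\lfloor l/(2\tau)\rfloor.$$

Fix a period. Throughout B.2–B.4, functions of $y$ refer to $U=Z$ and to this period's $\lambda$. No constant below depends on the period. Let
$$\mathcal Y=\{y\in h\mathbb Z^{p-|Z|}:\|y\|\le pl^2\},\qquad\mathcal X=\{y\in\mathcal Y:F(y)\le F_0+1\}.$$
Then $|\mathcal Y|\le l^c$. The point $y=0$ belongs to $\mathcal X$, because $\partial_{\omega_j}F=\mu_j(\pi_x)\ge0$ for $j\in Z$.

Let $\tilde f_n$ be $f_n$ clipped to $[-M',M']$, where $M'=M+pG$, and let $\tilde F=E\tilde f_n$. At grid points within distance $p$ of $\mathcal X$, we have $\tilde f_n=f_n$ almost surely, and hence $\tilde F=F$. We discard the countably many null sets arising here and in Lemma 2(ii).

**Event $\mathcal E_1$.** Consider all $y\in\mathcal Y$ and all intervals $I$ of rounds contained in the period together with the $l$ rounds preceding it. There are at most $l^c$ such pairs. Apply Hoeffding's inequality coordinatewise and take a union bound. With probability at least $1-l^{-2}$, every pair satisfies
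$$\Big|\sum_{n\in I}(\tilde f_n-\tilde F)(y)\Big|+\Big\|\sum_{n\in I}\nabla_y(f_n-F)(y)\Big\|\le c\sqrt{|I|\ln l}.\tag{5}$$

**Event $\mathcal E_2$.** The search point depends on the demonstrations that are about to leave the window. We handle this dependence by fixing the optimizer's state in advance.

Fix an epoch $k_0$ of the period with $n_{k_0}\ge l$, and a deterministic state in
$$\Sigma=\mathcal Y\times\mathcal Y\times\big((h\mathbb Z\cap[-M-1,M+1])\cup\{\infty\}\big).$$
Starting from this state at epoch $k_0$, apply line 5 for $w$ epochs without resets. Call the resulting search points $y'_k$.

For $k_0\le k\le k_0+w$, let $O_k=\{n:n_k-l<n\le n_{k_0}\}$. These are the rounds of the initial window that are still present at epoch $k$, and $|O_k|\ge l/2$. Let $\mathcal H_k$ be the $\sigma$-field of events that are determined by rounds $1,\dots,n_k$ and are invariant under permutations of the rounds in $O_k$. Since $O_k$ decreases, $(\mathcal H_k)$ is a filtration.

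Each of $\hat F_{k_0},\dots,\hat F_k$ is symmetric in the rounds of $O_k$, and line 5 uses the data only through these functions. Hence $y'_{k+1}$ is $\mathcal H_k$-measurable. For $k_0\le k<k_0+w$, define
$$D'_k=\frac1l\sum_{n_k<n\le n_{k+1}}(\tilde f_n-\tilde f_{n-l})(y'_{k+1}).$$
The indices $n$ and $n-l$ in this sum lie outside $O_{k+1}$, so $D'_k$ is $\mathcal H_{k+1}$-measurable. Also $|D'_k|\le2M'\tau/l$.

The entering rounds are independent of $\mathcal H_k$. The departing rounds belong to $O_k$, whose rounds are exchangeable given $\mathcal H_k$. Therefore
$$E[D'_k\mid\mathcal H_k]=\frac\tau l\Big(\tilde F-\frac1{|O_k|}\sum_{n\in O_k}\tilde f_n\Big)(y'_{k+1}).\tag{6}$$

By the Azuma–Hoeffding inequality, a partial sum of the differences $D'_k-E[D'_k\mid\mathcal H_k]$ exceeds $t$ with probability at most $\exp(-t^2l/(32M'^2\tau^2))$. There are at most $l^c$ choices of $k_0$, initial state, and length $u\le w$. So, with probability at least $1-l^{-2}$, all these choices satisfy
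$$\sum_{k=k_0}^{k_0+u-1}\big(D'_k-E[D'_k\mid\mathcal H_k]\big)\le c\beta.\tag{7}$$

Neither event refers to the actual state or to the reset times of Algorithm 1.

### B.3 Descent within a run

Assume $\mathcal E_1\cap\mathcal E_2$. Consider a run in the period with $U=Z$ and $n_k\ge l^{2/3}$, truncated at the epoch containing round $N$ if necessary. The reset rules leave two cases: a *warm-up run*, in which always $n_k<l$, and a *full run*, in which always $n_k\ge l$.

**The iterates remain in $\mathcal X$.** By (5), $|\hat F_k-F|\le\varepsilon$ at all points of $\mathcal Y$ within distance $p$ of $\mathcal X$. Here $\varepsilon=c\,l^{-1/3}\sqrt{\ln l}$ in a warm-up run and $\varepsilon=c\beta$ in a full run.

The run begins at $0\in\mathcal X$, so its first value $v_k$ is at most $F_0+\varepsilon$. Suppose that all search points and anchors through epoch $k$ lie in $\mathcal X$. If $k$ is not the first epoch, then $\hat y_k=\bar y_j$ for some $j<k$ with $v_j\le\min_{i<k}v_i+h$, where indices range over the run. Thus
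$$v_k\le\hat F_k(\bar y_j)\le v_j+2\varepsilon\le\min_{i<k}v_i+h+2\varepsilon.\tag{8}$$
In either case $v_k\le F_0+3\varepsilon+h$. By Lemma 3, $y_{k+1}$ is within distance $p$ of $\mathcal X$, and
$$F(y_{k+1})\le v_k+ch+\varepsilon\le F_0+1$$
for large $l$. This completes the induction. In particular, $|v_k|\le M$ and the actual state always lies in $\Sigma$.

**The descent inequality.** Call $k$ a *step* if both $k$ and $k+1$ belong to the run. Put $g_k=\|z_k\|^{q+1}\le1$ and $D_k=(\hat F_{k+1}-\hat F_k)(y_{k+1})$. Since $v_{k+1}\le\hat F_{k+1}(y_{k+1})$, Lemma 3 gives
$$g_k\le v_k-v_{k+1}+D_k+ch.\tag{9}$$

In a full run, consider steps $k_0\le k<k_1$ with $k_1-k_0\le w$. The actual trajectory is one of those covered by (7), and along it $D_k=D'_k$. By (5), each conditional mean in (6) is at most $c\beta/l$. Hence $\sum_{k_0\le k<k_1}D_k\le c\beta$.

Let $v_k^*=\min_{i\le k}v_i$. By (8), $v_k^*\le v_k\le v_k^*+c\beta$. Summing (9) and using $wh\le\beta$ gives
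$$\sum_{k_0\le k<k_1}g_k\le v^*_{k_0}-v^*_{k_1}+c\beta.\tag{10}$$

### B.4 Regret of a run

The first epoch of the run costs at most $c$. All outputs lie in $\mathcal X$, so by Lemma 2(ii) the coordinates in $Z$ cost at most $c(l^2/\lambda)^2\le c/l^4$ per round. It remains to bound $\nabla_yH_n$ at the output of epoch $k+1$, for each step $k$. We use the deterministic inequality
$$\|\nabla H_n-\nabla H_{n'}\|\le2G|n-n'|/l.\tag{11}$$

**Warm-up runs.** The output is $y_{k+1}$, and $H_{n_k}=(n_k/l)\hat F_k$. Since $\|z_k\|^{2q}\le g_k$, Lemma 3 and (11) give
$$\|\nabla_yH_n(y_{k+1})\|^2\le c\big((n_k/l)g_k+l^{-2}\big).$$
Multiply (9) by $n_k/l$ and sum over the steps, of which there are at most $l$. The weights increase and are at most one, so summation by parts bounds the terms in $v_k$ by $2M$. Also $|D_k|\le2M\tau/n_{k+1}$, so each weighted $D_k$ is at most $c/l$. The whole run therefore costs at most $c$.

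**Full runs.** Let $j$ be the epoch selected in (2), and let $n$ be a round of epoch $k+1$. Then $n-n_j\le(k-j+2)\tau$ and $H_{n_j}=\hat F_j$.

If $j=k$, inequality (11) bounds $\|\nabla_y(H_n-H_{n_j})\|^2$ by $c/l^2$. If $j<k$, then $l(H_n-H_{n_j})$ is a difference of sums over two intervals of equal length, at most $n-n_j$. Their means cancel, and (5) gives
$$\|\nabla_y(H_n-H_{n_j})(y_{j+1})\|^2\le c(k-j)\ln l/l^2.$$
In both cases, Lemma 3 yields
$$\|\nabla_yH_n(y_{j+1})\|^2\le c(\sigma_k+l^{-2}).\tag{12}$$

We now sum the scores $\sigma_k$. Put $\nu=2q/(q+1)\in[1,2)$. Taking $j=k$ in (2) shows that $\sigma_k\le g_k^\nu\le g_k$.

Divide the steps into consecutive blocks of length $w$, the last possibly shorter. For block $b$, consisting of steps $k_0\le k<k_1$, let $\delta_b=v^*_{k_0}-v^*_{k_1}$. Then $\delta_b\ge0$ and $\sum_b\delta_b\le2M$. By (10), the first block contributes at most $c$. Each later block falls into one of two cases.

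*Case 1: $\delta_{b-1}+\delta_b>\beta$.* By (10), the block contributes at most $c(\delta_{b-1}+\delta_b)$. All such blocks together contribute at most $c$.

*Case 2: $\delta_{b-1}+\delta_b\le\beta$.* By (10), the gains $g_k$ in blocks $b-1$ and $b$ sum to at most $c\beta$. Let
$$u=\big\lceil l^{(q+2)/(3q+1)}\big\rceil.$$
The exponent is at most $3/4$, so $u\le w$ for large $l$. For each $k$ in block $b$, one of the steps $j\in\{k-u+1,\dots,k\}$ has $g_j\le c\beta/u$. Using this $j$ in (2) gives
$$\sigma_k\le(c\beta/u)^\nu+\frac{u\ln l}{l^2}\le c\,l^{-5q/(3q+1)}\ln l=:t.$$
Consequently $\sigma_k\le\min\{g_k^\nu,t\}\le g_k\,t^{1-1/\nu}$. Since $1-1/\nu=(q-1)/(2q)$, the block contributes at most
$$c\beta\,t^{(q-1)/(2q)}\le c\,l^{-\frac12-\frac{5(q-1)}{2(3q+1)}}\ln l=c\,l^{1-\kappa_q}\ln l.$$

A run of $k'$ epochs has at most $k'/w\le ck'/l$ blocks after the first. By (12), its regret is at most
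$$c\big(1+k'l^{-2}+k'l^{-\kappa_q}\ln l\big).\tag{13}$$
This bound also covers warm-up runs.

### B.5 Summing over the horizon

At most $1+N/l^2$ periods meet the first $N$ rounds. Every epoch belongs to at least one of the following four classes.

1. **Epochs with $n_k<l^{2/3}$.** Their rounds satisfy $n\le l^{2/3}+\tau$ and $\|\nabla H_n\|\le Gn/l$. Together they cost at most $c$.
2. **Epochs with $U_k\ne Z$.** By (4), their expected number is at most $2+\sum_{j\notin Z}1/\rho_j$. Their expected cost is at most $c$.
3. **Epochs in a period where $\mathcal E_1\cap\mathcal E_2$ fails.** The expected cost is at most $2l^{-2}\cdot\tau l^2N_L^2G^2\le c$ per period.
4. **All remaining epochs.** In each period these form at most one warm-up run and one full run, and (13) applies to each.

Adding the four contributions gives
$$\mathrm{Reg}^{[v]}(N)\le C\big(1+Nl^{-2}+Nl^{-\kappa_q}\ln l\big).$$
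Dividing by $N$ completes the proof. ∎
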